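\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xdag}{x^\dagger}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Tur\'an--Nazarov inequality on fractal sets and restricted injectivity in the Wiener algebra}
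\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tur\'an--Nazarov inequality bounds a sum of $n$ exponentials by its values on a set of positive Lebesgue measure. The constant is exponential in $n$ and independent of the (real) frequencies. We determine all compact sets and all compactly supported measures in $\R^d$ for which such an inequality holds uniformly over locations and scales. The sets are the hyperplane diffuse ones, which include Cantor sets of arbitrarily small dimension. The measures are the doubling, absolutely decaying ones. For decay exponent $\alpha$ we obtain the optimal exponent $(n-1)/\alpha$ on the line, and $(n-1)/\beta$ for every $\beta<\alpha$ in higher dimensions. Consequently, the restriction of the Wiener algebra to any diffuse set has the restricted injectivity property with exponential constants. We derive convergence rates for sparsest approximate solutions when the exact solution has sufficiently fast exponential decay after rearrangement, and we find the precise decay which guarantees uniqueness for all diffuse sets.
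\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 42A05, 41A17, 28A80, 47A52, 65J20

\section{Introduction}

A basic task of regularization theory is to recover a sequence $\xdag\in\ell^1$ with few large components from data $y^\delta$ satisfying
\begin{equation}\label{eq:noise}
\|A\xdag-y^\delta\|_Y\le\delta,
\end{equation}
where $A$ is a bounded linear operator from $\ell^1$ into a Banach space $Y$. Convergence rates for solutions which are only almost sparse were obtained in \cite{BFH13,FG18}. In general these rates depend on the positions of the large components. Flemming, Hofmann and Veseli\'c \cite{FHV16} showed that source conditions which are uniform in these positions are tied to the \emph{restricted injectivity property}
\begin{equation}\label{eq:rip}
\|x\|_{\ell^1}\le\gamma_n\|Ax\|_Y\quad\text{whenever }|\supp x|\le n .
\end{equation}
No compact operator has this property. The principal example in \cite{FHV16} is the restriction operator on the Wiener algebra,
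\begin{equation}\label{eq:AK}
[A_Kx](t)=\sum_{k\in\Z^d}x_ke^{2\pi ik\cdot t},\qquad t\in K,
\end{equation}
with $d=1$ and an observation set $K$ of positive Lebesgue measure. Here \eqref{eq:rip} comes from Nazarov's extension \cite{Naz93} of Tur\'an's lemma. We call
\begin{equation}\label{eq:p}
p(t)=\sum_{k=1}^nc_ke^{i\lambda_k\cdot t},\qquad c_k\in\CC,\quad\lambda_k\in\R^d,
\end{equation}
an \emph{$n$-term sum}. Nazarov's theorem states that, for $d=1$, an interval $I$ and a measurable set $E\subseteq I$ with $|E|>0$,
\begin{equation}\label{eq:naz}
\sup_I|p|\le\Bigl(\frac{C|I|}{|E|}\Bigr)^{n-1}\sup_E|p|
\end{equation}
with an absolute constant $C$. For several variables see \cite{FM06}, and for a recent proof see \cite{Fri26}.

This leaves open how small the observation set may be if only the number of terms is allowed to enter the constant. The known extensions of \eqref{eq:naz} to null sets involve the size of the frequencies. In \cite{FY13} it enters through the metric span of $E$. Yu and Huang \cite{YH26} proved, for integer frequencies in a range of length $W$ and for $E\subseteq[0,1]$ of $\alpha$-dimensional Hausdorff content $h>0$, an inequality with the constant
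\begin{equation}\label{eq:yh}
\bigl(C(n-1)W^{1-\alpha}/h\bigr)^{(n-1)/\alpha}.
\end{equation}
They also constructed sets of dimension arbitrarily close to one on which no frequency-independent bound holds, even for $n=2$. For algebraic polynomials of given degree, Remez-type inequalities on fractal sets are well established (see, e.g., \cite{BB06,JW84,KLW04}), but these give no bound in terms of the number of terms alone.

In this paper we characterize the compact sets $K\subset\R^d$, and the compactly supported measures, for which an inequality of the type \eqref{eq:naz} holds uniformly in all balls centred on the set and of radius at most its diameter. For sets the only obstruction is the one visible for $n=2$, namely that $K$ is almost flat at some scale. For example, $A_K$ satisfies \eqref{eq:rip} with $\gamma_n=\Gamma^{n-1}$ if $K$ is the middle-third Cantor set. Moreover, \eqref{eq:naz} remains true for the Cantor measure, with the optimal exponent $(n-1)\log3/\log2$. Thus on this set both $W$ and the factor $n-1$ disappear from the base in \eqref{eq:yh}.

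The paper is organized as follows. Section~\ref{sc:main} states the characterizations and proves necessity. Section~\ref{sc:growth} shows that the local growth rate of a fixed plurisubharmonic function decays as one zooms into $K$. Section~\ref{sc:chain} contains the main step: the frequencies can be distributed among the scales so that they create only $\cO(n)$ new growth in total. Section~\ref{sc:proof} combines the two facts. Section~\ref{sc:rip} treats restricted injectivity and lacking sparsity, Section~\ref{sc:ex} gives examples, and Section~\ref{sc:out} lists open questions.

\section{Necessary and sufficient conditions}\label{sc:main}

We first fix some notation. By $B(t,r)$ and $\BB(t,r)$ we denote closed Euclidean balls in $\R^d$ and $\CC^d$, respectively. For $\Omega\subseteq\R^d$ we put $\Omega^r:=\{t\in\R^d:\dist(t,\Omega)\le r\}$. The letter $H$ stands for an affine hyperplane in $\R^d$, that is, for a point if $d=1$. The dot product is bilinear. Throughout, $K\subset\R^d$ is compact and has at least two points. A ball $B(t,r)$ is \emph{admissible} if $t\in K$ and $0<r\le\diam K$.

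\begin{assumption}\label{as:set}
There is $\varepsilon_0\in(0,1)$ such that $K\cap B(t,r)\not\subseteq H^{\varepsilon_0r}$ for all admissible balls $B(t,r)$ and all $H$.
\end{assumption}

Such sets are called (hyperplane) \emph{diffuse}, cf.~\cite{BFKRW12}. For $d=1$ they are the uniformly perfect sets.

\begin{theorem}\label{th:set}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $K$ satisfies Assumption~\ref{as:set}.
\item[(b)] There is $\gamma\ge1$ such that, for all $n\in\N$, all $n$-term sums $p$ and all admissible balls $B$,
\begin{equation}\label{eq:set}
\sup_B|p|\le\gamma^{n-1}\sup_{K\cap B}|p| .
\end{equation}
\item[(c)] Statement (b) holds for $n=2$.
\end{itemize}
If (a) holds, then $\gamma$ can be chosen to depend only on $d$ and $\varepsilon_0$.
\end{theorem}

Now let $\mu$ be a finite Borel measure with support $K$, and let $\alpha>0$. The next assumption combines the Federer and the absolute decay conditions of \cite{KLW04}.

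\begin{assumption}\label{as:mu}
There is $D\ge1$ such that for all admissible balls $B(t,r)$
\begin{itemize}
\item[(i)] $\mu(B(t,2r))\le D\mu(B(t,r))$,
\item[(ii)] $\mu(B(t,r)\cap H^{\varepsilon r})\le D\varepsilon^\alpha\mu(B(t,r))$ for all $H$ and all $\varepsilon>0$.
\end{itemize}
\end{assumption}

Covering a ball by parallel slabs shows that (ii) forces $\alpha\le1$.

\begin{theorem}\label{th:mu}
(a) Let Assumption~\ref{as:mu} be satisfied. Let $0<\beta<\alpha$, or let $d=1$ and $\beta=\alpha$. Then there is $C=C(d,D,\alpha,\beta)$ such that
\begin{equation}\label{eq:mu}
\sup_B|p|\le\Bigl(\frac{C\mu(B)}{\mu(E)}\Bigr)^{(n-1)/\beta}\sup_E|p|
\end{equation}
for all $n\in\N$, all $n$-term sums $p$, all admissible balls $B$ and all Borel sets $E\subseteq B$ with $\mu(E)>0$.

(b) Conversely, if \eqref{eq:mu} holds for some $C,\beta>0$ and all such $n,p,B,E$, then Assumption~\ref{as:mu} is satisfied with $\alpha=\beta$.
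\end{theorem}

\begin{remark}\label{rm:sharp}
The proof below derives (ii) with $\alpha=\beta$ from \eqref{eq:mu} for any single $n\ge2$. Hence part (a) is optimal for each $n$ if $d=1$, and optimal up to the endpoint $\beta=\alpha$ if $d\ge2$.
\end{remark}

\begin{proof}[Proof of necessity in Theorems~\ref{th:set} and \ref{th:mu}]
Let $B=B(t,r)$ be admissible and let $\ell$ be the signed distance to $H$. Then $\sup_B|\ell|\ge r$. As $\tau\to0$, the $n$-term sums $((e^{i\tau\ell}-1)/(i\tau))^{n-1}$ converge to $\ell^{n-1}$ uniformly on $B$. So (c) in Theorem~\ref{th:set} gives $\sup_{K\cap B}|\ell|\ge r/\gamma$, which implies (a). In the same way, \eqref{eq:mu} with $E=B\cap H^{\varepsilon r}$ gives $\mu(E)\le C\varepsilon^\beta\mu(B)$.

To obtain (i), note that $y\mapsto r^2-|y-t|^2$ is the limit of the $(2d+1)$-term sums $r^2-2\tau^{-2}\sum_{l}(1-\cos\tau(y_l-t_l))$. For $E=B\setminus B(t,(1-\varepsilon)r)$, inequality \eqref{eq:mu} therefore yields $\mu(E)\le C(2\varepsilon)^{\beta/(2d)}\mu(B)$. With a small fixed $\varepsilon$ we get $\mu(B(t,r))\le2\mu(B(t,(1-\varepsilon)r))$ for all admissible balls. Since $K\subseteq B(t,\diam K)$, iteration gives (i).
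\end{proof}

\section{Decay of the local growth rate}\label{sc:growth}

Let $\cP$ be the class of plurisubharmonic functions $u\not\equiv-\infty$ on $\CC^d$ for which $e^u$ is continuous. We refer to \cite{Kli91} for standard facts about such functions. For $u\in\cP$ and $t\in\R^d$ put
$$M_u(t,r):=\max_{\BB(t,r)}u,\qquad r\ge0.$$
By the three circles theorem this is a convex, nondecreasing function of $\log r$. Its right derivative $\nu_u(t,r)\ge0$ with respect to $\log r$ is nondecreasing in $r$ and upper semicontinuous in $t$, and
\begin{equation}\label{eq:int}
M_u(t,R)-M_u(t,r)=\int_r^R\nu_u(t,\rho)\,\frac{d\rho}{\rho},\qquad0\le r<R .
\end{equation}
We define the \emph{local growth rate} by
$$N_u(t,r):=\sup_{y\in B(t,r)}\nu_u(y,r).$$
It is finite and upper semicontinuous in $t$. Moreover, $N_u(t',r')\le N_u(t,r)$ whenever $B(t',r')\subseteq B(t,r)$.

Fix $\theta:=(d+1)/(d+2)$. The following lemma is a plurisubharmonic counterpart of Logunov's simplex lemma \cite{Log18}.

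\begin{lemma}\label{lm:slab}
For each $\varepsilon\in(0,1)$ there is $\kappa=\kappa(d,\varepsilon)\in(0,\varepsilon]$ with the following property. For all $u\in\cP$, all $N\ge0$ and all balls $B(t,r)$, the set
$$F:=\{y\in B(t,r):\ \nu_u(y,\kappa r)>\theta N,\ \nu_u(y,r/\kappa)\le N\}$$
is contained in $H^{\varepsilon r}$ for some $H$.
\end{lemma}

\begin{proof}
If $N=0$, then $F$ is empty. So we may normalize $N=r=1$. Put $\kappa=e^{-T^2}$ with a large $T\ge2$ and suppose that the assertion fails. Then we can successively choose $y_0,\dots,y_d\in F$ such that each $y_l$, $l\ge1$, has distance greater than $\varepsilon$ from the affine hull of its predecessors. Translate so that $y_0=0$, and add a constant to $u$ so that $M_u(0,1)=0$. We have $|y_l|\le2$ and $|\det(y_1,\dots,y_d)|\ge\varepsilon^d$. By Cramer's rule, the complex barycentric coordinates of the points of $\BB(0,1)$ with respect to $y_0,\dots,y_d$ are bounded by some $G=G(d,\varepsilon)\ge1$.

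From \eqref{eq:int} we get
$$M_u(0,\rho)\le\log\rho\quad(1\le\rho\le e^{T^2}),\qquad M_u(y_l,e^{-T})\le\log3-\theta T .$$
Let $c=1+1/T$ and $g(z)=c\log|z|-T$. Then $g\ge u$ on the sphere $|z|=e^{T^2}$. Hence the function $V$ which equals $\max\{u,g\}$ inside this sphere and $g$ elsewhere is plurisubharmonic on $\CC^d$. It satisfies $V\le3-\theta T$ on each ball $\BB(y_l,e^{-T})$. For $w\in\CC^{d+1}$ with $S:=w_0+\dots+w_d\ne0$ define
$$W(w):=c\log|S|+V\Bigl(S^{-1}\sum_{l=0}^dw_ly_l\Bigr).$$
Since $V(z)-c\log^+|z|$ is bounded above, $W$ is locally bounded above near the hyperplane $S=0$. So it extends to a plurisubharmonic function on $\CC^{d+1}$.

Put $\eta=e^{-T}/(4d)$. If $|w_l|=1$ and all other coordinates of $w$ have modulus $\eta$, then $1/2\le|S|\le2$ and the argument of $V$ lies in $\BB(y_l,e^{-T})$. Thus $W(w)\le5-\theta T$. The maximum of $W$ over a polydisc centred at $0$ is attained on the distinguished boundary and is a convex function of the logarithms of the radii. Averaging over $l=0,\dots,d$, we find that $W\le5-\theta T$ on the polydisc all of whose radii are $\eta^{d/(d+1)}$.

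Choose $z\in\BB(0,1)$ with $u(z)=0$. Let $w$ be its vector of barycentric coordinates and let $\zeta=\eta^{d/(d+1)}/G$. Then $c\log\zeta\le W(\zeta w)\le5-\theta T$, and so
$$\theta T-5\le\Bigl(1+\frac1T\Bigr)\Bigl(\frac{d}{d+1}\,T+\log(4dG)\Bigr).$$
Because $\theta>d/(d+1)$, this is false if $T$ is large in terms of $d$ and $\varepsilon$.
\end{proof}

\begin{proposition}\label{pr:set}
Under Assumption~\ref{as:set} there is $s_0=s_0(d,\varepsilon_0)\in(0,1)$ such that for each $u\in\cP$ and each admissible ball $B(t,r)$ some $t'\in K$ satisfies
$$B(t',s_0r)\subseteq B(t,r)\quad\text{and}\quad N_u(t',s_0r)\le\tfrac14N_u(t,r).$$
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lm:slab} with $\varepsilon=\varepsilon_0/4$ and $N=N_u(t,r)$ to the ball $B(t,\rho)$, where $\rho=\kappa r$. It gives an $H$ such that $\nu_u(y,\kappa\rho)\le\theta N$ for all $y\in B(t,\rho)\setminus H^{\varepsilon\rho}$. Choose $t'\in K\cap B(t,\rho/2)$ outside $H^{2\varepsilon\rho}$. Then $B(t',\kappa\rho)\subseteq B(t,\rho)\setminus H^{\varepsilon\rho}$, whence $N_u(t',\kappa^2r)\le\theta N$. Repeat this step $k$ times, where $\theta^k\le1/4$.
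\end{proof}

In what follows all $L^Q$-norms refer to $\mu$.

\begin{proposition}\label{pr:mu}
Let Assumption~\ref{as:mu} be satisfied. Let $0<\beta<\alpha$, or let $d=1$ and $\beta=\alpha<1$. Then there are $Q\ge1$ and $C_1$, depending only on $d,D,\alpha,\beta$, such that
\begin{equation}\label{eq:decay}
\|N_u(\cdot,sr)\|_{L^Q(\Omega)}\le C_1s^{\beta/Q}\,\|N_u(\cdot,r)\|_{L^Q(\Omega^r)}
\end{equation}
for all $u\in\cP$, all closed $\Omega\subseteq\R^d$, $0<r\le\diam K$ and $0<s\le1$.
\end{proposition}

\begin{proof}
We use the following averaging principle for Borel functions $f,g\ge0$ and $0<\rho\le\diam K$:
\begin{equation}\label{eq:avg}
\int_{B(t,\rho)}f\,d\mu\le g(t)\mu(B(t,\rho))\ \ (t\in K)\quad\Longrightarrow\quad\int_\Omega f\,d\mu\le D\int_{\Omega^\rho}g\,d\mu .
\end{equation}
It follows from Fubini's theorem, because $\mu(B(t,\rho))\le D\mu(B(y,\rho))$ for $t,y\in K$ with $|t-y|\le\rho$. Fix $t\in K$ and write $N=N_u(t,r)$.

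\emph{The case $\beta<\alpha$.} Choose $\alpha'\in(\beta,\alpha)$, then $\varepsilon\in(0,1)$ with $D^2(3\varepsilon)^\alpha\le(\varepsilon/2)^{\alpha'}$, and take $\kappa$ from Lemma~\ref{lm:slab}. For $s\le1/2$ consider
$$F:=\{y\in B(t,r):\nu_u(y,sr)>\theta N\}.$$
Let $sr/\kappa\le\rho\le\kappa r/2$ and $t'\in K$. By Lemma~\ref{lm:slab}, $F\cap B(t',2\rho)$ lies in some $H^{2\varepsilon\rho}$. So $F^{\varepsilon\rho}\cap B(t',\rho)$ lies in $H^{3\varepsilon\rho}$, and it is empty unless $t'\in F^{2\rho}$. Now Assumption~\ref{as:mu}~(ii) and \eqref{eq:avg} give
$$\mu(F^{\varepsilon\rho})\le(\varepsilon/2)^{\alpha'}\mu(F^{2\rho}).$$
Iterating this inequality, starting from $2\rho=\kappa r$, we obtain
$$\mu(F^{sr})\le(2s/\kappa^2)^{\alpha'}\mu(B(t,2r)).$$
This bound is trivial if the range of $\rho$ is empty.

For $y\in B(t,r/2)$ we have $N_u(y,sr)\le N$, and even $N_u(y,sr)\le\theta N$ if $y\notin F^{sr}$. A second application of \eqref{eq:avg} shows that
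$$\int_\Omega N_u(\cdot,sr)^Q\,d\mu\le\bigl(D\theta^Q+Cs^{\alpha'}\bigr)\int_{\Omega^{r/2}}N_u(\cdot,r)^Q\,d\mu ,$$
where $C$ is independent of $Q$ and $s$. Fix $s=s_1\le1/2$ with $Cs_1^{\alpha'}\le s_1^\beta/2$, and then $Q\ge1$ with $D\theta^Q\le s_1^\beta/2$. Iteration gives \eqref{eq:decay} with constant $1$ for $s=s_1^k$, since the enlargements of $\Omega$ add up to at most $r$. The other values of $s$ follow by monotonicity.

\emph{The case $d=1$, $\beta=\alpha<1$.} We take $Q=1$. By monotonicity we may assume $s\le1/24$. Normalize $t=0$, $r=1$ and $M_u(0,1)=0$. By \eqref{eq:int} there is $z_0$ with $|z_0|\le1/4$ and $u(z_0)\ge-N\log4$. Let $\omega$ be the restriction of the Riesz measure of $u$ to $|\zeta|\le3/4$. The Riesz representation in the unit disc gives
$$u(z)=\int\log\Bigl|\frac{z-\zeta}{1-\bar\zeta z}\Bigr|\,d\omega(\zeta)-g(z),\qquad|z|<3/4,$$
with a nonnegative harmonic function $g$. Evaluation at $z_0$ shows that $\omega(\CC)+g(z_0)\le CN$. By Harnack's inequality, $|\nabla g|\le CN$ for $|z|\le2/3$.

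If $|y'-y|\le s$, then $\nu_u(y',s)\le M_u(y',es)-M_u(y',s)\le M_u(y,4s)-u(y)$. Therefore
$$N_u(y,s)\le CNs+\int\log\Bigl(1+\frac{4s}{|y-\zeta|}\Bigr)d\omega(\zeta),\qquad y\in B(0,1/2).$$
By Assumption~\ref{as:mu}~(ii) and because $0<\alpha<1$,
$$\int_{B(0,1/2)}\log\Bigl(1+\frac{4s}{|y-\zeta|}\Bigr)d\mu(y)\le D\mu(B(0,\tfrac12))\int_0^\infty\frac{4s\,(2\tau)^\alpha}{\tau(\tau+4s)}\,d\tau=Cs^\alpha\mu(B(0,\tfrac12)).$$
So the mean of $N_u(\cdot,s)$ over $B(0,1/2)$ is at most $Cs^\alpha N$, and \eqref{eq:avg} completes the proof.
\end{proof}

\section{Removing frequencies scale by scale}\label{sc:chain}

It is not enough to apply Section~\ref{sc:growth} to $\log|p|$, because its growth rate at scale one depends on the size of the frequencies. Instead we use a different function at each scale. It is obtained from $p$ by annihilating those frequencies which are too high for that scale.

The order in which frequencies are removed goes back to Nazarov \cite{Naz93}; we use the pointwise form of this step, as in \cite{Fri26}. Item (iii) below for $j=0$ is a growth estimate of Tijdeman's type \cite{Tij71}, and (iv) is in the spirit of Voorhoeve's complex Rolle theorem \cite{Voo76}. The new point is the grouping \eqref{eq:kj}, which makes the errors summable over all scales.

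\begin{proposition}\label{pr:chain}
Let $p$ have $n\ge2$ distinct frequencies and let $t^*\in\R^d$ with $p(t^*)\ne0$. Let $L\ge3$ and $r_j:=L^{-j}$. Then there are functions $u_j\in\cP$ and numbers $m_j,a_j\ge0$, $j\ge0$, with
\begin{equation}\label{eq:budget}
\sum_{j\ge0}m_j=n-1,\qquad\sum_{j\ge0}a_j\le2(n-1),
\end{equation}
which have the following properties for all $t\in\R^d$. We write $M_j,\nu_j,N_j$ for $M_{u_j},\nu_{u_j},N_{u_j}$ and put $M_{-1}:=-\infty$, $N_{-1}:=0$.
\begin{itemize}
\item[(i)] $u_0(t^*)\ge\log|p(t^*)|-(n-1)\log2$. For large $j$, the function $u_j$ is independent of $j$ and equals $\log|p|$ on $\R^d$.
\item[(ii)] For $j\ge1$, $\rho\ge0$ and $0<s\le1$,
$$M_{j-1}(t,\rho)\le M_j(t,\rho+sr_j)+m_j\log(2eL/s).$$
\item[(iii)] For $j\ge0$ and $0<\rho\le R$,
$$M_j(t,R)\le\max\{M_j(t,\rho),M_{j-1}(t,R)\}+m_j\log(eR/\rho)+2a_jR/r_j .$$
\item[(iv)] For $j\ge0$, with a constant $C_L$ depending only on $L$,
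$$N_j(t,r_j)\le2N_{j-1}(t,3r_j)+C_L(m_j+a_j).$$
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Ordering of the frequencies.} Let $p_n=p$ and let $\Lambda_n$ be its set of frequencies. Suppose that $k\ge2$ and that $p_k$ has its frequencies in a set $\Lambda_k$ with $k$ elements. Choose $\lambda,\lambda'\in\Lambda_k$ at distance $\Delta_k:=\diam\Lambda_k$ and put $v=(\lambda'-\lambda)/\Delta_k$. The operators $\Delta_k^{-1}v\cdot(-i\nabla-\lambda)$ and $\Delta_k^{-1}v\cdot(-i\nabla-\lambda')$ differ by the identity. So one of them maps $p_k$ to a function $p_{k-1}$ with $|p_{k-1}(t^*)|\ge|p_k(t^*)|/2$. Call the annihilated frequency $\lambda_k$ and put $\Lambda_{k-1}=\Lambda_k\setminus\{\lambda_k\}$.

We end with $\Lambda_1=\{\lambda_1\}$ and $0=\Delta_1<\Delta_2\le\dots\le\Delta_n$. Multiplying all $p_k$ by $e^{-i\lambda_1\cdot t}$ and shifting the frequencies accordingly, we may assume $\lambda_1=0$. Then $|\lambda_l|\le\Delta_k$ for $l\le k$. Define
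$$\cD_{k,v}:=\Delta_k^{-1}v\cdot(-i\nabla-\lambda_k),\qquad\cF_k:=\{\cD_{k+1,v_{k+1}}\cdots\cD_{n,v_n}p:\ v_l\in\CC^d,\ |v_l|\le1\}.$$
The family $\cF_k$ is compact and contains $p_k$. Its members have their frequencies in $\Lambda_k$. In particular, $\cF_1$ consists of constants, while $\cF_n=\{p\}$.

\emph{Grouping.} For $j\ge0$ let
\begin{equation}\label{eq:kj}
k_j\text{ be the largest maximizer of }\quad k\mapsto k-\Delta_kr_j\quad\text{on }\{1,\dots,n\}.
\end{equation}
Since $\Delta_k$ is nondecreasing and $r_j$ decreases to $0$, the sequence $k_j$ is nondecreasing and eventually equal to $n$. With $k_{-1}:=1$ and $a_{-1}:=0$ put
$$m_j:=k_j-k_{j-1},\qquad a_j:=\Delta_{k_j}r_j,\qquad u_j:=\log\max_{f\in\cF_{k_j}}|f| .$$
Then $u_j\in\cP$, and (i) holds. Comparing $k_j$ with $k_{j-1}$ in \eqref{eq:kj} gives $a_j\le m_j+a_{j-1}/L$, which implies \eqref{eq:budget}. Comparing $k_{j-1}$ with $k_{j-1}+l$ at level $j-1$ gives
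\begin{equation}\label{eq:large}
\Delta_{k_{j-1}+l}\,r_j\ge l/L,\qquad1\le l\le m_j,\quad j\ge1 .
\end{equation}

\emph{Proof of (ii).} We may assume $m:=m_j\ge1$. Let $k=k_{j-1}+l$, $|v|\le1$, and let $f$ be entire. Cauchy's estimate and \eqref{eq:large} yield
$$|\cD_{k,v}f(z)|\le\Bigl(1+\frac{m}{\Delta_ksr_j}\Bigr)\max_{\BB(z,sr_j/m)}|f|\le\frac{2Lm}{sl}\max_{\BB(z,sr_j/m)}|f| .$$
Apply this for $l=1,\dots,m$ and use $m^m/m!\le e^m$.

\emph{Proof of (iii).} Write $m=m_j$ and $\Delta=\Delta_{k_j}$, and let $\log U$ be the maximum on the right-hand side of (iii). For $f\in\cF_{k_j}$ and a unit vector $v\in\CC^d$ define
$$g_0(\zeta):=f(t+\zeta v),\qquad g_l:=g_{l-1}'-i(v\cdot\lambda_{k_{j-1}+l})\,g_{l-1},\quad1\le l\le m .$$
Using Cauchy's estimate $l$ times, with radius $\rho/l$, we get
$$|g_l(0)|\le(\Delta+m/\rho)^lU,\qquad0\le l\le m.$$
The bound for $l=m$ holds on the whole segment $[0,R]$. Indeed, for $j\ge1$ the function $g_m$ is the restriction of a member of $\cF_{k_{j-1}}$, multiplied by a number of modulus at most $\Delta^m$. For $j=0$ it is constant.

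By variation of constants, the functions $\phi_l(\zeta)=e^{-\Delta\zeta}|g_l(\zeta)|$ satisfy
$$\phi_{l-1}(\zeta)\le\phi_{l-1}(0)+\int_0^\zeta\phi_l(\xi)\,d\xi,\qquad\zeta\ge0.$$
Hence
$$e^{-\Delta R}|f(t+Rv)|\le U\sum_{l=0}^m\Bigl(\Delta+\frac m\rho\Bigr)^l\frac{R^l}{l!}\le U\Bigl(\frac R\rho\Bigr)^me^{\Delta\rho+m}.$$
Taking the maximum over $f$ and $v$ proves (iii).

\emph{Proof of (iv).} We have $\nu_j(y,r_j)\le M_j(y,er_j)-M_j(y,r_j)$. For $j=0$ the claim thus follows from (iii). For $j\ge1$ we use (iii) and then (ii) with $\rho=r_j/2$ and $s=1/2$. This gives
\begin{align*}
\nu_j(y,r_j)&\le\max\{0,\ M_{j-1}(y,er_j)-M_j(y,r_j)\}+2m_j+2ea_j\\
&\le M_{j-1}(y,er_j)-M_{j-1}(y,r_j/2)+C_L(m_j+a_j)\\
&\le\log(2e)\,\nu_{j-1}(y,3r_j)+C_L(m_j+a_j).
\end{align*}
It remains to take the supremum over $y\in B(t,r_j)$.
\end{proof}

\section{Proof of sufficiency}\label{sc:proof}

In both theorems we may assume that $p\ne0$ has exactly $n\ge2$ distinct frequencies. The assumptions are invariant under dilations, so we may also assume $B=B(t_0,1)$ and $\diam K\ge1$. Let $t^*\in B$ be a point at which $|p|$ attains its maximum over $B$. The constants $C$ below depend only on the parameters named in the respective theorem.

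\begin{proof}[Proof of Theorem~\ref{th:set}]
Only the implication (a)$\Rightarrow$(b) is left. Take $s_0$ from Proposition~\ref{pr:set} and apply Proposition~\ref{pr:chain} with $L=3/s_0$. Applying Proposition~\ref{pr:set} successively to $u_0,u_1,\dots$, we find points $t_j\in K$, $j\ge1$, with
$$B(t_j,3r_j)\subseteq B(t_{j-1},r_{j-1}),\qquad N_{j-1}(t_j,3r_j)\le\tfrac14N_{j-1}(t_{j-1},r_{j-1}).$$
Put $Z_j:=N_j(t_j,r_j)$ and $Z_{-1}:=0$. By (iv), $Z_j\le Z_{j-1}/2+C(m_j+a_j)$. Hence \eqref{eq:budget} gives
$$\sum_{j\ge0}Z_j\le C(n-1).$$

The point $t=\lim t_j$ belongs to $K$ and to every ball $B(t_j,r_j)$. Thus $\nu_j(t,r_j)\le Z_j$. By \eqref{eq:int} and (ii),
$$M_{j-1}(t,r_{j-1})\le M_{j-1}(t,r_j/2)+Z_{j-1}\log(2L)\le M_j(t,r_j)+C(Z_{j-1}+m_j)$$
for $j\ge1$. By (iii),
$$u_0(t^*)\le M_0(t,2)\le M_0(t,1)+C(m_0+a_0).$$
We add these inequalities and use (i), which also shows that $M_j(t,r_j)\to\log|p(t)|$. The result is $\log|p(t^*)|\le\log|p(t)|+C(n-1)$, and this is \eqref{eq:set}.
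\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mu}~(a)]
If $d=1$ and $\beta=\alpha=1$, then Assumption~\ref{as:mu}~(ii) implies $\mu(E)/\mu(B)\le D|E|/|B|$, and \eqref{eq:mu} follows from \eqref{eq:naz}. In all other cases Proposition~\ref{pr:mu} applies. Choose $L\ge3$ with $C_1(3/L)^{\beta/Q}\le1/4$ and take the functions $u_j$ of Proposition~\ref{pr:chain}. Put
$$B_j:=B(t_0,1+2r_j),\qquad Z_j:=\|N_j(\cdot,r_j)\|_{L^Q(B_j)},\qquad Z_{-1}:=0 .$$
We have $(B_j)^{r_{j-1}}\subseteq B_{j-1}$ for $j\ge1$, and $\mu(B_j)\le D^2\mu(B)$. So (iv) and \eqref{eq:decay} give $Z_j\le Z_{j-1}/2+C(m_j+a_j)\mu(B)^{1/Q}$, and therefore
$$\sum_{j\ge0}Z_j\le C(n-1)\mu(B)^{1/Q}.$$

To obtain the stated exponent we shrink all radii by the same factor
$$s:=\bigl(\mu(E)/\mu(B)\bigr)^{1/\beta}\in(0,1].$$
Consider
$$X_j(t):=M_j(t,sr_j)-u_j(t)=\int_0^s\nu_j(t,\tau r_j)\,\frac{d\tau}\tau,\qquad X:=\sum_{j\ge0}X_j .$$
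Minkowski's inequality and \eqref{eq:decay} yield $\|X_j\|_{L^Q(B)}\le Cs^{\beta/Q}Z_j$. Consequently,
$$\|X\|_{L^Q(B)}\le C(n-1)\mu(E)^{1/Q},$$
and there is a point $t\in E$ with $X(t)\le C(n-1)$. At this point all $u_j(t)$ are finite. From (iii), and from (ii) with $\rho=0$, we obtain
\begin{align*}
u_0(t^*)\le M_0(t,2)&\le u_0(t)+X_0(t)+m_0\log(2e/s)+4a_0,\\
u_{j-1}(t)&\le u_j(t)+X_j(t)+m_j\log(2eL/s),\qquad j\ge1 .
\end{align*}
Since the $m_j$ add up to exactly $n-1$, summation and (i) give
$$\log|p(t^*)|\le\log|p(t)|+(n-1)\log(C/s).$$
By the choice of $s$, this is \eqref{eq:mu}.
\end{proof}

\section{Restricted injectivity and lacking sparsity}\label{sc:rip}

We return to the operator $A_K:\ell^1(\Z^d)\to C(K)$ from \eqref{eq:AK}, acting on complex sequences. We write $\|\cdot\|_K$ for the maximum norm on $K$.

\begin{theorem}\label{th:rip}
For each diffuse set $K$ there is $\Gamma>1$ such that, for all $n\in\N$,
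\begin{equation}\label{eq:ripK}
\Gamma^{1-n}\|x\|_{\ell^1}\le\|A_Kx\|_K\le\|x\|_{\ell^1}\quad\text{whenever }|\supp x|\le n .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is obvious. Let $p$ be the trigonometric polynomial with coefficients $x$. By Parseval's identity, $\|x\|_{\ell^1}\le\sqrt n\sup_{\R^d}|p|$. Fix $t_0\in K$ and $r=\min\{1,\diam K\}$. By periodicity, the supremum is attained in $B(t_0,\sqrt d)$. Inequality \eqref{eq:naz} on lines through $t_0$ bounds it by $(C\sqrt d/r)^{n-1}\sup_{B(t_0,r)}|p|$. Now apply \eqref{eq:set} and $\sqrt n\le2^{n-1}$.
\end{proof}

If $K$ is a null set, then some nonzero smooth periodic function vanishes on $K$. So $A_K$ is not injective, and the variational inequality for $\ell^1$-regularization in \cite{FHV16} cannot hold for all $\xdag$. Nevertheless, \eqref{eq:ripK} yields convergence rates for a nonconvex method. Let
$$\sigma_n(x):=\min_{|S|=n}\sum_{k\notin S}|x_k|$$
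be the tail of the decreasing rearrangement of $x$. For $\delta>0$ and data satisfying \eqref{eq:noise} with $A=A_K$, let $x^\delta$ have the fewest nonzero components among all $x$ with $\|A_Kx-y^\delta\|_K\le2\delta$.

\begin{proposition}\label{pr:rate}
Let $K$ be diffuse, and let $n(\delta)$ be the least $n\in\N$ with $\sigma_n(\xdag)\le\delta$. Then
$$\|x^\delta-\xdag\|_{\ell^1}\le5\,\Gamma^{2n(\delta)}\delta .$$
In particular, the error is $\cO(\delta)$ if $\xdag$ is sparse. It is $\cO(\delta^{1-(2\log\Gamma)/a})$ if $\sigma_n(\xdag)=\cO(e^{-an})$ with $a>2\log\Gamma$.
\end{proposition}

\begin{proof}
Let $\tilde x$ consist of the $n(\delta)$ largest components of $\xdag$. Then $\|\tilde x-\xdag\|_{\ell^1}\le\delta$ and $\|A_K\tilde x-y^\delta\|_K\le2\delta$. Hence $x^\delta$ exists, $|\supp(x^\delta-\tilde x)|\le2n(\delta)$, and $\|A_K(x^\delta-\tilde x)\|_K\le4\delta$. Apply \eqref{eq:ripK}. In the last case we have $n(\delta)\le a^{-1}\log(1/\delta)+\cO(1)$.
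\end{proof}

The next result shows that some lower bound on $a$ in terms of $K$ is needed, for any method of reconstruction.

\begin{theorem}\label{th:unique}
Let $(\tau_n)_{n\in\N}$ be a sequence of positive numbers. The operator $A_K$ is injective on the set $\{x\in\ell^1(\Z^d):\sigma_n(x)=\cO(\tau_n)\}$ for every diffuse set $K\subset\R^d$ if and only if
$$\liminf_{n\to\infty}\tau_n^{1/n}=0 .$$
\end{theorem}

\begin{proof}
Let the lower limit be zero, and let $h$ be a difference of two members of the set with $A_Kh=0$. Applying \eqref{eq:ripK} to the $2n$ largest components of $h$, we get
$$\|h\|_{\ell^1}\le(1+\Gamma^{2n})\sigma_{2n}(h)=\cO(\Gamma^{2n}\tau_n).$$
The right-hand side tends to zero along a subsequence, so $h=0$.

Otherwise there is $a\in(0,1)$ with $a^{n/2}=\cO(\tau_n)$. Choose an integer $b\ge12\pi/a$ and consider the Weierstrass function
$$f(t)=\sum_{l\ge0}a^l\cos(2\pi b^lt).$$
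Its coefficient sequence $x\ne0$ satisfies $\sigma_n(x)=\cO(a^{n/2})$. We construct a diffuse set on which $f$ vanishes.

Let $f_j$ be the sum over $l\le j$, with $f_{-1}=0$. Then $|f_j'|\le4\pi(ab)^j$. Call an interval $[k/(2b^j),(k+1)/(2b^j)]$, $k\in\Z$, \emph{good of level $j$} if $|f_{j-1}|\le a^j/2$ on it. Thus $[0,1/2]$ is good of level $0$. On a good interval of level $j$ the function $f_j$ changes sign. Divide the interval into $b$ equal parts and take three consecutive parts whose union contains a zero of $f_j$. On this union $|f_j|\le6\pi a^j/b\le a^{j+1}/2$. So the two outer parts are good of level $j+1$. Keeping these two parts at each step, we obtain a Cantor set $K_1$ on which $f=0$.

Let $t\in K_1$ and $0<r\le1/2$, and let $j\ge0$ be minimal with $1/(2b^j)\le r$. The retained interval of level $j$ which contains $t$ lies in $[t-r,t+r]$. It contains two points of $K_1$ at distance at least $1/(2b^{j+1})\ge r/b^2$. Hence $K_1$ is diffuse. So is the $d$-fold product $K=K_1\times\dots\times K_1$: given $H$, vary only a coordinate in which the unit normal of $H$ has modulus at least $d^{-1/2}$. The function $t\mapsto f(t_1)$ vanishes on $K$.
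\end{proof}

\section{Examples}\label{sc:ex}

\begin{example}[Regular sets on the line]
Let $d=1$ and suppose that $\mu(B(t,r))$ is comparable to $r^\alpha$ for admissible balls. Then Assumption~\ref{as:mu} holds with this $\alpha$ and with no larger one. By Theorem~\ref{th:mu} and Remark~\ref{rm:sharp}, the optimal exponent in \eqref{eq:mu} is $(n-1)/\alpha$ for every $n\ge2$. Each $\alpha\in(0,1)$ occurs for a self-similar Cantor set. For the middle-third Cantor measure we obtain
$$\mu\bigl(\{t:|p(t)|\le\varepsilon^{n-1}\sup\nolimits_{[0,1]}|p|\}\bigr)\le C\varepsilon^{\log2/\log3},\qquad\varepsilon>0,$$
for all $n\ge2$ and all $n$-term sums $p\ne0$, with an absolute constant $C$.
\end{example}

\begin{example}[Several variables]
The natural measures on the Sierpi\'nski gasket and on the Koch curve satisfy Assumption~\ref{as:mu} (see \cite{KLW04}). Products of uniformly perfect sets are diffuse, as in the proof of Theorem~\ref{th:unique}. Hence for every $d$ there are sets of arbitrarily small positive Hausdorff dimension for which \eqref{eq:set} and \eqref{eq:ripK} hold.
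\end{example}

\begin{example}[Exponential constants are needed]
Let $K\subseteq[0,1/2]^d$. The trigonometric polynomial $(1+e^{2\pi i(t_1-3/4)})^{n-1}$ has $n$ terms and Wiener norm $2^{n-1}$, while its modulus on $K$ is at most $2^{(n-1)/2}$. So the constants in \eqref{eq:rip} for $A_K$ satisfy $\gamma_n\ge2^{(n-1)/2}$.
\end{example}

\section{Outlook}\label{sc:out}

Two questions remain open. The first is whether Theorem~\ref{th:mu}~(a) holds at the endpoint $\beta=\alpha$ for $d\ge2$. The second concerns the global inequality \eqref{eq:ripK}. Diffuseness is necessary for the scale-invariant inequality \eqref{eq:set}, but not for \eqref{eq:ripK}, which passes to every larger set. It would be interesting to describe all compact sets for which $A_K$ has the restricted injectivity property with exponential constants, and to relate the best value of $\Gamma$ to the geometry of $K$.

\end{document}
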